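# A Short Proof of Strong Duality for the Stochastic LQR Problem from an Averaging Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qin, Zheng, Wang, and Kang cast the discounted stochastic linear-quadratic regulator (LQR) problem as a non-convex program, and their main theorem asserts that it has no duality gap. Existing proofs of this result and its relatives rest on the theory of the algebraic Riccati equation (ARE). We give a self-contained proof that consists of one trace identity and one induction. The key observation is that half a step of value iteration preserves a strict Lyapunov inequality. Every iterate therefore bounds the primal value from above, while the limit bounds the dual value from below. The proof uses no ARE theory, auxiliary problem, convex duality theorem, or detectability assumption. We also show that the matrix variable in the dual function must be kept positive semidefinite, and we give a short derivation of the equivalence between the primal-dual algorithm and policy iteration.

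## 1. Introduction

The LQR problem is a standard test case for relating reinforcement learning to optimization. Lee and Hu [1] wrote the deterministic problem as a non-convex program whose optimal Lagrange multiplier is the matrix of the Q-function. Li et al. [2] treated discounted costs and additive noise. Their main result is strong duality [2, Theorem 2]. From it they derive a model-based primal-dual (MB-PD) algorithm, which they identify with policy iteration (PI) [2, Theorem 3]. Our numbering and comments refer to the March 2021 arXiv version of [2].

The argument in [2] takes the stabilizing solution of the ARE and the optimality of its gain as given. It transfers these facts through a modified LQR problem and two auxiliary problems, and then compares two dual problems. As printed, that comparison gives the inequality in the direction of weak duality; this can be repaired by evaluating the dual function at the ARE multiplier. The extensions to multiplicative noise [3] and mean-field systems [4] also start from a Riccati solution and introduce a second primal problem. A different route uses semidefinite programming [5, 6]. In particular, Watanabe and Zheng [7] prove the continuous-time analogue by combining a relaxation, Slater's condition, results on Riccati inequalities, and a rank argument.

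Once a stabilizing ARE solution is granted, strong duality follows by completing a square. The difficulty therefore lies in the existence of that solution, whose usual proof needs both a limiting construction and a separate stability argument. Can the duality gap be closed without this step?

We show that it can, because it suffices to approach the dual value along feasible gains. The limiting gain need not be feasible. Our contributions are the following.

1. We prove strong duality, with attainment of the dual supremum, from elementary matrix facts alone (Theorem 1). A single strict inequality provides feasibility, the cost bound, and convergence. The detectability assumption of [2] is not needed.
2. The dual function is written in two ways in [2]. Its matrix variable is positive semidefinite in the proof (Appendix A.2 there) and merely symmetric in Section 4.2 there. We show that the second reading gives a positive gap whenever $[A\ B]\ne0$ (Proposition 1), so the theorem must be understood in the first.
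3. We recover the equivalence of PI and MB-PD by one substitution (Theorem 2).

Several ingredients have a history. Lower bounds obtained by completing a square under a Riccati inequality go back to Willems [8]. Decreasing iterations started from a stabilizing policy appear in Hewer [9] and Heydari [10], and Bertsekas [11] studies value iteration without detectability. Averaging a map with the identity is due to Mann [12] and Krasnosel'skii [13]. Closest to our induction is the recent actor-critic analysis [14], which also extracts a strict Lyapunov inequality from a relaxed Bellman update. Our contribution is the use of averaging to obtain a direct proof of strong duality.

Section 2 states the primal and dual problems, and Section 3 proves that their values agree. Section 4 treats the two algorithms, and Section 5 concludes.

*Notations:* $\mathbb S^n$ and $\mathbb S^n_+$ are the sets of symmetric and of positive semidefinite $n\times n$ matrices, with the usual orders $\preceq$ and $\prec$. We write $M'$, $\operatorname{Tr}(M)$, and $\rho(M)$ for the transpose, trace, and spectral radius, and $v^*$ for the conjugate transpose. The blocks of $P\in\mathbb S^{n+m}$ are $P_{11}\in\mathbb S^n$, $P_{12}\in\mathbb R^{n\times m}$, and $P_{22}\in\mathbb S^m$.

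## 2. Problem Formulation and Preliminaries

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and noise covariance $\sigma_w^2\succeq0$. The cost has discount factor $\gamma\in(0,1)$ and weight $\Lambda=\operatorname{diag}(Q,R)$. The initial state-input pair has second moment $\Gamma\succ0$. For a gain $F\in\mathbb R^{m\times n}$, put
$$\bar F\triangleq\begin{bmatrix}I_n\\F\end{bmatrix},\qquad G\triangleq\sqrt\gamma\,[A\ \ B],\qquad W\triangleq\frac{\gamma}{1-\gamma}\sigma_w^2 .$$
The augmented matrix $A_F$ of [2] satisfies $\sqrt\gamma A_F=\bar FG$, and $\sqrt\gamma(A+BF)=G\bar F$. The products $\bar FG$ and $G\bar F$ have the same nonzero eigenvalues. We call $F$ *admissible* if their common spectral radius is less than one.

**Assumption 1.** $Q\succeq0$, $R\succ0$, and there is an admissible gain $F_0$.

Every gain with $\rho(A+BF)\le1$ is admissible, so this assumption is weaker than that of [2]. In our notation, the program studied there is the following.

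**Primal Problem 1.**
$$J_p\triangleq\inf_{S\in\mathbb S^{n+m},\,F\in\mathbb R^{m\times n}}\operatorname{Tr}(\Lambda S)$$
$$\text{s.t.}\quad S\succ0,\qquad S=\Gamma+\bar F(GSG'+W)\bar F'.\tag{1}$$

For multipliers $P\in\mathbb S^{n+m}$ and $P_0\in\mathbb S_+^{n+m}$, the Lagrangian is
$$L(P,P_0,F,S)\triangleq\operatorname{Tr}[(\Lambda-P_0)S]+\operatorname{Tr}\big[\big(\Gamma+\bar F(GSG'+W)\bar F'-S\big)P\big].\tag{2}$$
The dual function, as in [2, Appendix A.2], and the dual value are
$$d(P,P_0)\triangleq\inf_{S\in\mathbb S_+^{n+m},\,F\in\mathbb R^{m\times n}}L(P,P_0,F,S),\qquad J_d\triangleq\sup_{P,\;P_0\succeq0}d(P,P_0).\tag{3}$$
We use freely that $\operatorname{Tr}(MN)\ge0$ for $M,N\succeq0$. In particular, $L\le\operatorname{Tr}(\Lambda S)$ at every feasible point, which gives weak duality: $J_d\le J_p$.

The next result justifies the domain of $S$ in (3). It is not used in the proof of strong duality.

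**Proposition 1.** *Let $J_d^\circ$ be the dual value obtained when $S$ ranges over all of $\mathbb S^{n+m}$ in (3). If Assumption 1 holds and $[A\ B]\neq0$, then*
$$J_d^\circ\le J_p-\lambda_{\min}(\Gamma)\operatorname{Tr}(R)<J_p .$$

**Proof.** The argument is given in Appendix A. ∎

We need only one classical fact about stability.

**Lemma 1 (Lyapunov).** *Let $M$ be a real square matrix.*

1. *If $\rho(M)<1$ and $N\succeq0$, then $Y=M'YM+N$ has a unique solution, and $Y\succeq N$.*
2. *If $M'YM\prec Y$ for some $Y\succeq0$, then $\rho(M)<1$.*

**Proof.** The series $\sum_{k\ge0}(M')^kNM^k$ is a solution, and iterating the equation shows that it is the only one. For the second statement, $Mv=\lambda v$ with $v\ne0$ gives $(1-|\lambda|^2)\,v^*Yv>0$, so $|\lambda|<1$. ∎

Taking $M=(\bar FG)'$ shows that, for a given $F$, some $S$ satisfies (1) if and only if $F$ is admissible.

## 3. Averaging-Based Proof of Strong Duality

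In this section we rewrite the Lagrangian for a family of multipliers, and then find a member of the family that closes the gap.

### 3.1 Reformulation of the Lagrangian

For $X\in\mathbb S^n_+$, define
$$\Pi(X)\triangleq\Lambda+G'XG,\qquad \varphi(X)\triangleq\operatorname{Tr}(\Gamma\,\Pi(X))+\operatorname{Tr}(WX),$$
$$T_F(X)\triangleq\bar F'\Pi(X)\bar F=Q+F'RF+(G\bar F)'X(G\bar F).\tag{4}$$
All three maps are affine in $X$. Moreover, $T_F$ preserves the order $\preceq$ and takes values in $\mathbb S_+^n$. Since $\Pi(X)_{22}\succeq R\succ0$, we may also define the greedy gain
$$K(X)\triangleq-\Pi(X)_{22}^{-1}\,\Pi(X)_{12}' .$$

**Lemma 2.** *Let $X\succeq0$, $\Pi=\Pi(X)$, and $K=K(X)$. For all $F$ and all symmetric $S$,*
$$T_F(X)=T_K(X)+(F-K)'\Pi_{22}(F-K)\succeq T_K(X),\tag{5}$$
$$L(\Pi,0,F,S)=\varphi(X)+\operatorname{Tr}\big[(T_F(X)-X)(GSG'+W)\big].\tag{6}$$

**Proof.** Expanding $\bar F'\Pi\bar F$ with $\Pi_{12}'=-\Pi_{22}K$ gives
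$$T_F(X)=\Pi_{11}-K'\Pi_{22}K+(F-K)'\Pi_{22}(F-K),$$
which implies (5). Since $\Lambda-\Pi=-G'XG$, equation (2) gives
$$L(\Pi,0,F,S)=\operatorname{Tr}(\Gamma\Pi)+\operatorname{Tr}[T_F(X)(GSG'+W)]-\operatorname{Tr}(XGSG').$$
Adding and subtracting $\operatorname{Tr}(WX)$ yields (6). ∎

### 3.2 Closing the Gap

**Theorem 1 (Strong Duality).** *Under Assumption 1, $J_p=J_d$. The dual supremum is attained at a pair $(P,0)$ with $P\succeq0$.*

**Proof.** By Lemma 1, there is $X_0\succeq0$ with $X_0=T_{F_0}(X_0)+I_n$. Define
$$F_{j+1}=K(X_j),\qquad X_{j+1}=\tfrac12\big(X_j+T_{F_{j+1}}(X_j)\big).\tag{7}$$
We claim that, for all $j\ge0$,
$$0\preceq T_{F_j}(X_j)\prec X_j.\tag{8}$$
This is clear for $j=0$. If it holds for $j$, then $0\preceq T_{F_{j+1}}(X_j)\prec X_j$ by (5), and the midpoint $X_{j+1}$ lies strictly between these last two matrices. Since $T_{F_{j+1}}$ preserves order,
$$0\preceq T_{F_{j+1}}(X_{j+1})\preceq T_{F_{j+1}}(X_j)\prec X_{j+1}\prec X_j.$$
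This proves (8). It also shows that $X_j$ decreases, and hence converges to some $X_\infty\succeq0$.

*Primal bound.* By (4) and (8), $(G\bar F_j)'X_j(G\bar F_j)\prec X_j$. Thus $F_j$ is admissible by Lemma 1, and some pair $(S_j,F_j)$ satisfies (1). By (6) and (8),
$$J_p\le\operatorname{Tr}(\Lambda S_j)=L(\Pi(X_j),0,F_j,S_j)\le\varphi(X_j).$$
Letting $j\to\infty$ gives $J_p\le\varphi(X_\infty)$.

*Dual bound.* For every $F$, (7) and (5) give $2X_{j+1}-X_j\preceq T_F(X_j)$, so $X_\infty\preceq T_F(X_\infty)$ in the limit. By (6), $L(\Pi(X_\infty),0,F,S)\ge\varphi(X_\infty)$ for all $F$ and all $S\succeq0$.

Together with weak duality, these bounds give
$$J_p\le\varphi(X_\infty)\le d(\Pi(X_\infty),0)\le J_d\le J_p.\qquad∎$$

The averaging in (7) is what removes the separate stability argument. A full step $X_{j+1}=T_{F_{j+1}}(X_j)$ would guarantee only the non-strict form of (8), which is not enough for Lemma 1.

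### 3.3 Relation to the ARE

The ARE solution, which is the starting point in [2], now follows as a by-product. Detectability is used only to attain the primal infimum.

**Corollary 1.** *The limit $X_\infty$ solves the ARE*
$$X=Q+\gamma A'XA-\gamma^2A'XB(R+\gamma B'XB)^{-1}B'XA.$$
*If $(A,Q^{1/2})$ is detectable, then $F_\infty\triangleq K(X_\infty)$ is admissible and attains $J_p$.*

**Proof.** Since $K$ is continuous, (7) gives $X_\infty=T_{F_\infty}(X_\infty)$, which is the ARE. Suppose that $G\bar F_\infty v=\lambda v$ with $|\lambda|\ge1$. By (4),
$$v^*(Q+F_\infty'RF_\infty)v=(1-|\lambda|^2)\,v^*X_\infty v\le0.$$
Hence $Qv=0$, $F_\infty v=0$, and $Av=\gamma^{-1/2}\lambda v$. Detectability forces $v=0$, so $F_\infty$ is admissible. By (6), its cost is $\varphi(X_\infty)=J_p$. ∎

The next example shows that Theorem 1 covers cases with no stabilizing ARE solution.

**Example 1.** Take $A=B=2$, $\gamma=1/4$, $Q=0$, $R=1$, and $\Gamma=I_2$. Then
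$$T_F(X)=F^2+(1+F)^2X,\qquad\varphi(X)=1+(2+W)X,$$
and $F$ is admissible exactly when $-2<F<0$. The ARE is $X=X/(1+X)$. Its only solution is $X=0$, whose gain $K(0)=0$ is not admissible.

Starting from $F_0=-1$, iteration (7) produces the admissible gains $-1,-\tfrac23,-\tfrac47,\dots$ and the values $X_j=2,\tfrac43,\tfrac{20}{21},\dots$, which decrease to $0$. Thus $J_p=J_d=\varphi(0)=1$.

## 4. Equivalence of the PI and MB-PD Iterations

The same notation gives a short proof of [2, Theorem 3]. PI alternates policy evaluation and policy improvement:
$$X^s=T_{F^s}(X^s),\qquad F^{s+1}=K(X^s).\tag{9}$$
MB-PD alternates a dual update and a primal update:
$$P^s=\Lambda+\gamma A_{F_p^s}'P^sA_{F_p^s},\qquad F_p^{s+1}=-(P_{22}^s)^{-1}(P_{12}^s)'.\tag{10}$$

**Theorem 2.** *Let Assumption 1 hold and let $F^0=F_p^0$ be admissible. Then both iterations are well defined, and for every $s$,*
$$F_p^s=F^s,\qquad P^s=\Pi(X^s),\qquad X^s=(\bar F_p^s)'P^s\bar F_p^s.$$

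**Proof.** Suppose that $F_p^s=F^s=F$ is admissible. By Lemma 1, $X^s$ and $P^s$ exist, are unique, and are positive semidefinite. The dual update is the equation $P=\Pi(\bar F'P\bar F)$, and policy evaluation says that $\bar F'\Pi(X^s)\bar F=X^s$. Hence $\Pi(X^s)$ solves the dual update and equals $P^s$. It follows that $X^s=\bar F'P^s\bar F$, and that both algorithms choose $K=K(X^s)$ as the next gain.

Admissibility of $K$ is classical [9], and we include the standard eigenvector argument. By (4) and (5),
$$X^s\succeq(G\bar K)'X^s(G\bar K)+(F-K)'R(F-K).$$
If $G\bar Kv=\lambda v$ with $|\lambda|\ge1$, this inequality forces $Fv=Kv$. Then $G\bar Fv=\lambda v$, so $v=0$. Thus $K$ is admissible, and the induction continues. ∎

## 5. Conclusion

We have proved strong duality for the non-convex formulation of the stochastic LQR problem without first solving the control problem. Identity (6) turns each side of the duality gap into a matrix inequality. The averaged iteration satisfies the primal inequality strictly at every step and the dual inequality in the limit. The ARE solution and the equivalence of PI and MB-PD follow from the same formulas.

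## Appendix A. Proof of Proposition 1

Put $N_F\triangleq\Gamma+\bar FW\bar F'\succeq\Gamma$. Collecting the terms of (2) that contain $S$ gives
$$L(P,P_0,F,S)=\operatorname{Tr}\big[(\Lambda-P_0-P+G'\bar F'P\bar FG)S\big]+\operatorname{Tr}(N_FP).\tag{A.1}$$
It suffices to consider multipliers $P$ and $P_0\succeq0$ for which $L$ is bounded below over all $F$ and all symmetric $S$. The coefficient of $S$ must then vanish:
$$P=\Lambda-P_0+G'\bar F'P\bar FG\quad\text{for every }F.\tag{A.2}$$
Choose $v$ with $x=Gv\ne0$. By (A.2), the quantity
$$x'P_{11}x+2x'P_{12}Fx+(Fx)'P_{22}(Fx)$$
does not depend on $F$. Since $Fx$ takes every value in $\mathbb R^m$, we obtain $P_{22}=0$.

Now let $(S,F)$ be feasible, so that $F$ is admissible. By Lemma 1, the equation $P_F=\Lambda+G'\bar F'P_F\bar FG$ has a solution $P_F\succeq\Lambda$. The difference $D=P_F-P$ satisfies $D=P_0+G'\bar F'D\bar FG$, so $D\succeq0$ by Lemma 1. Also $D_{22}\succeq R$, because $P_{22}=0$.

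Feasibility gives $\operatorname{Tr}(\Lambda S)=L(P_F,0,F,S)$. Applying (A.1) to both pairs of multipliers, we obtain
$$\operatorname{Tr}(\Lambda S)-L(P,P_0,F,S)=\operatorname{Tr}(N_FD)\ge\lambda_{\min}(\Gamma)\operatorname{Tr}(D)\ge\lambda_{\min}(\Gamma)\operatorname{Tr}(R).$$
Since this holds for every feasible pair, the infimum of $L(P,P_0,\cdot,\cdot)$ is at most $J_p-\lambda_{\min}(\Gamma)\operatorname{Tr}(R)$. Taking the supremum over the multipliers completes the proof. ∎
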